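# A short proof of linear convergence for the proximal decomposition of a strongly monotone Lipschitz operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahey, Oualibouch, and Pham Dinh Tao proved that their scaled proximal decomposition algorithm converges linearly, with an explicit ratio, when the underlying maximal monotone operator is strongly monotone and Lipschitz. We derive this theorem, in any real Hilbert space and for every positive scaling factor, from the orthogonality of two vectors. The estimate takes two lines, and the only results quoted in the proof are the theorems of Minty and Banach. The same two lines give the smaller ratio that Giselsson found for Douglas–Rachford splitting. An example in the plane shows that this is the exact worst-case ratio of the algorithm under these hypotheses.

**Key words.** proximal decomposition, partial inverse, Douglas–Rachford splitting, linear convergence

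**AMS subject classifications.** 90C25, 47H05

## 1. Introduction.

Let $T$ be a maximal monotone operator on a real Hilbert space $X$, let $A$ be a closed subspace, and put $B=A^\perp$. This note concerns the problem

$$\text{(P)}\qquad \text{find } x\in A \text{ and } y\in B \text{ with } y\in Tx.$$

It arises in the decomposition of separable convex programs, where $T$ describes the subsystems and $A$ the constraints that link them. Spingarn [11], [12] solved (P) by applying the proximal point algorithm to the partial inverse of $T$. Mahey, Oualibouch, and Pham Dinh Tao [7] studied the following scaled form of his method. Here $\lambda>0$ is fixed, and the subscripts $A$ and $B$ denote orthogonal projections.

**ALGORITHM 1 (SPDG).** *Given $(x_k,y_k)\in A\times B$, find $u_k$ and $v_k\in Tu_k$ with $u_k+\lambda v_k=x_k+\lambda y_k$. Put $x_{k+1}=(u_k)_A$ and $y_{k+1}=(v_k)_B$.*

We omit the stopping test $(u_k,v_k)\in A\times B$, since the sequence is constant once it is met.

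The main result of [7], Theorem 4.2 there, assumes that $T$ is strongly monotone with modulus $\rho$ and Lipschitz with constant $L$. It states that $(x_k,\lambda y_k)$ converges linearly with ratio

$$r(\lambda)=\sqrt{1-\frac{2\lambda\rho}{(1+\lambda L)^2}}. \tag{1}$$

This is also the ratio of Lions and Mercier [6] for Douglas–Rachford splitting.

We know three routes to this theorem. The original one identifies the fixed points of the iteration, proves firm nonexpansiveness, obtains a limit from Opial's lemma, and then makes a separate, short estimate of the rate. Marques Alves and Costa Lima [8] show that the partial inverse of $\lambda T$ is strongly monotone, identify SPDG with a proximal point iteration, and deduce a better ratio. The third route identifies SPDG with a Douglas–Rachford iteration [4] and writes the latter in terms of two reflected resolvents, one of which is shown to be a contraction. That analysis is due to Giselsson [5] and was shortened by Moursi and Vandenberghe [10]. It gives the best ratio of the three.

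The proof below rests on one observation: each iterate is the intersection point of two perpendicular affine subspaces. The fixed points can be read off from this description, and the right angle gives a quadratic inequality whose larger root is Giselsson's ratio. No partial inverse, reflected resolvent, or preliminary convergence theorem is needed. The contribution is this argument; the ratio itself and the identity behind it are known, and we credit them where they occur.

We fix notation in §2, describe the iteration in §3, and prove the theorem and its sharpness in §4. The appendix carries the argument over to Douglas–Rachford splitting.

## 2. The decomposition of a vector on the graph of $\lambda T$.

An operator $T$ is *monotone* if $\langle u-u',v-v'\rangle\ge0$ whenever $v\in Tu$ and $v'\in Tu'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We use two classical results.

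* **Minty's theorem** [9]. For any $\lambda>0$, a monotone operator $T$ is maximal if and only if $I+\lambda T$ is onto.
* **Banach's theorem.** A map from a nonempty complete metric space to itself with Lipschitz constant less than one has exactly one fixed point.

Minty's theorem is what makes Algorithm 1 well defined. It allows every $z\in X$ to be written as

$$z=u+w,\qquad w\in\lambda Tu.$$

Given a second such decomposition $z'=u'+w'$, we always write

$$a=u-u',\qquad b=w-w',\qquad e=z-z'=a+b.$$

If $e=0$, monotonicity gives $0\le\langle a,b\rangle=-\|a\|^2$, so the decomposition is unique.

In this notation, strong monotonicity with modulus $\rho>0$ and the Lipschitz property with constant $L$ read

$$\langle a,b\rangle\ge\lambda\rho\|a\|^2,\qquad \|b\|\le\lambda L\|a\|. \tag{2}$$

Unless $X=\{0\}$, these force $\rho\le L$: take $e\ne0$, so that $a\neq0$, and apply the Cauchy–Schwarz inequality.

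## 3. The geometry of one iteration.

Put $z_k=x_k+\lambda y_k$. Algorithm 1 is then $z_{k+1}=Jz_k$, where $Jz=u_A+w_B$. Thus $Jz$ has the same component in $B$ as $w$ and the same component in $A$ as $u$. In other words, *$Jz$ is the only point such that*

$$Jz-w\in A\qquad\text{and}\qquad Jz-u\in B. \tag{3}$$

Since $z-w=u$ and $z-u=w$, we have $Jz=z$ exactly when $(u,w)\in A\times B$. Hence $(x,y)\mapsto x+\lambda y$ is a bijection from the solutions of (P) onto the fixed points of $J$.

Now put $f=Jz-Jz'$. By (3), $f-b\in A$ and $f-a\in B$, so

$$0=\langle f-a,f-b\rangle=\|f\|^2-\langle e,f\rangle+\langle a,b\rangle. \tag{4}$$

Identity (4) is known in other forms. It expresses the invariance of the inner product under Spingarn's partial inversion [11], and it underlies the proof of [7, Theorem 3.1]. For Douglas–Rachford splitting, compare [6, Lemma 1] and [2, Lemma 2.1].

We note in passing that (4) gives [7, Theorem 3.1] at once. This is not used later.

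**PROPOSITION 3.1.** *Let $T$ be any set-valued operator, and let $J$ be the relation sending $u+w$ to $u_A+w_B$ whenever $w\in\lambda Tu$. Then $J$ is firmly nonexpansive if and only if $T$ is monotone. In that case, $J$ has domain $X$ if and only if $T$ is maximal.*

*Proof.* Identity (4) uses no property of $T$. It shows that $\|f\|^2\le\langle e,f\rangle$, the inequality defining firm nonexpansiveness, is equivalent to $\langle a,b\rangle\ge0$. The domain of $J$ is the range of $I+\lambda T$, so the last assertion is Minty's theorem. $\square$

## 4. The speed of convergence in the strongly monotone Lipschitz case.

For $0<\rho\le L$ and $\lambda>0$, define

$$\kappa=\frac{\lambda\rho}{1+2\lambda\rho+\lambda^2L^2},\qquad q=\frac{1+\sqrt{1-4\kappa}}2.$$

Since $1+\lambda^2L^2\ge2\lambda\rho$, we have $0<\kappa\le\frac14$. Thus $q\in[\frac12,1)$ is the larger root of $t^2-t+\kappa$, the other root being $1-q$.

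**THEOREM 4.1.** *Let $T$ be maximal monotone, strongly monotone with modulus $\rho$, and Lipschitz with constant $L$, where $0<\rho\le L$. Then* (P) *has a unique solution $(x^*,y^*)$. For every $\lambda>0$, every $(x_0,y_0)\in A\times B$, and every $k\ge0$, the iterates of* SPDG *satisfy*

$$\|(x_{k+1},\lambda y_{k+1})-(x^*,\lambda y^*)\|\le q\,\|(x_k,\lambda y_k)-(x^*,\lambda y^*)\|. \tag{5}$$

*Moreover, $q$ is smaller than the ratio $r(\lambda)$ in* (1).

*Proof.* Let $z,z'\in X$. Expanding $\|a+b\|^2$ and using (2), we get

$$\|e\|^2\le(1+\lambda^2L^2)\|a\|^2+2\langle a,b\rangle\le\kappa^{-1}\langle a,b\rangle. \tag{6}$$

Hence (4) and the Cauchy–Schwarz inequality give

$$\|f\|^2-\|e\|\,\|f\|+\kappa\|e\|^2\le0. \tag{7}$$

So $\|f\|$ is at most the larger root $q\|e\|$ of this quadratic; that is, $J$ is a contraction with constant $q$. By Banach's theorem it has a unique fixed point $z^*=x^*+\lambda y^*$, which corresponds by §3 to the unique solution of (P). Since $A\perp B$, the inequality $\|Jz_k-Jz^*\|\le q\|z_k-z^*\|$ is (5). Finally, as $\rho\le L$,

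$$q^2<q^2+(1-q)^2=1-2\kappa\le r(\lambda)^2.\qquad\square$$

The last line orders the three known ratios: $q$ is that of [5, Theorem 6.5] with relaxation parameter $\frac12$, $\sqrt{1-2\kappa}$ is that of [8, Theorem 2.4], and $r(\lambda)$ is that of [7].

Inequality (6) combines the two hypotheses with the same weights as [8, Proposition 2.2]. It is equivalent to $\|a-b\|\le\sqrt{1-4\kappa}\,\|a+b\|$, the bound on the reflected resolvent in [5, Theorem 6.3] and [10, Proposition 2.1(v)]; see also [1, §4]. Here it is used as it stands.

The final estimate in [7] is itself only a few lines long, and Banach's theorem could replace Opial's lemma there too. What (3) adds is that one relation yields both the fixed points and the contraction. It also removes the two steps in which that estimate loses accuracy: discarding the projected-out components and bounding $\|a+b\|$ by $\|a\|+\|b\|$.

The same relation shows that nothing more can be gained. We use the scaled rotation of [5, §6.1]. There it is paired with a second operator that depends on $\lambda$ and does not in general come from a subspace. In fact a fixed line is enough.

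**THEOREM 4.2.** *Let $0<\rho\le L$. Regard $X=\mathbb C$ as the Euclidean plane, and take*

$$A=\mathbb R,\qquad Tu=\bigl(\rho+i\sqrt{L^2-\rho^2}\bigr)u.$$

*Then $T$ satisfies the hypotheses of Theorem* 4.1. *For every $\lambda>0$ there is a starting point, other than the solution, for which equality holds in* (5) *for all $k$.*

*Proof.* Both inequalities in (2) are equalities, and $I+\lambda T$ is onto. So the hypotheses hold, and (6) is an equality. The solution of (P) is $(0,0)$.

Decompose $1=u+w$ with $w=\lambda Tu$. Taking $z=1$ and $z'=0$ in (6) gives $\langle u,w\rangle=\kappa$, whence

$$\langle q-u,q-w\rangle=q^2-q+\kappa=0.$$

Two orthogonal vectors of the plane can be rotated onto the coordinate axes. There is therefore $\zeta\in\mathbb C$ with $|\zeta|=1$, $\zeta(q-w)\in A$, and $\zeta(q-u)\in B$. The decomposition of $\zeta$ is $\zeta u+\zeta w$, so (3) gives $J\zeta=q\zeta$. As $J$ is linear over $\mathbb R$, the starting point $z_0=\zeta$ produces $z_k=q^k\zeta$. $\square$

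We close with the choice of the scaling factor. The ratio $q$ is an increasing function of $\kappa^{-1}=2+(\lambda^{-1}+\lambda L^2)/\rho$. Its minimum is therefore reached at

$$\bar\lambda=\frac1L,\qquad\text{where}\qquad q=\frac12\left(1+\sqrt{\frac{L-\rho}{L+\rho}}\right).$$

The value $1/L$ was obtained in [7] by minimizing an upper bound. By Theorem 4.2, it also minimizes the true worst-case ratio of SPDG over all problems with constants $\rho$ and $L$. Another value may of course be better for a particular problem.

## Appendix.

The proof of Theorem 4.1 needs only $\langle f-a,f-b\rangle\le0$ in order to reach (7). This inequality survives when $A\times B$ is replaced by any maximal monotone graph. We thus recover the unrelaxed case of [5, Theorem 6.5].

**PROPOSITION.** *Let $T$ be as in Theorem* 4.1*, let $S$ be maximal monotone, and let $\lambda>0$. Put $p_S=(I+\lambda S)^{-1}$ and $p_T=(I+\lambda T)^{-1}$. Then the Douglas–Rachford operator $G=p_S\circ(2p_T-I)+I-p_T$ is a contraction with constant $q$.*

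*Proof.* With $z=u+w$ as in §2, we have $Gz-w=p_S(u-w)$, that is,

$$u-Gz\in\lambda S(Gz-w). \tag{8}$$

For $f=Gz-Gz'$, the monotonicity of $S$ gives

$$0\ge\langle f-a,f-b\rangle=\|f\|^2-\langle e,f\rangle+\langle a,b\rangle.$$

Together with (6), this yields (7), and so $\|f\|\le q\|e\|$. $\square$

*Observation.* Relation (8) is a form of Eckstein's description of the graph of $G$ [3, Proposition 4.1]. When $S$ has graph $A\times B$, it reduces to (3). Hence $G=J$, which is the known link between the two algorithms [3], [4].

## REFERENCES

Where an arXiv number is given, statement numbers refer to that version.

[1] H. H. BAUSCHKE, S. M. MOFFAT, AND X. WANG, *Firmly nonexpansive mappings and maximally monotone operators: correspondence and duality*, arXiv:1101.4688, 2011.

[2] H. H. BAUSCHKE AND W. M. MOURSI, *On the Douglas–Rachford algorithm*, arXiv:1604.04603, 2016.

[3] J. ECKSTEIN, *Splitting Methods for Monotone Operators with Applications to Parallel Optimization*, Ph.D. thesis, Massachusetts Institute of Technology, Cambridge, 1989.

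[4] J. ECKSTEIN AND D. P. BERTSEKAS, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Programming, 55 (1992), pp. 293–318.

[5] P. GISELSSON, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, arXiv:1506.01556, 2015.

[6] P. L. LIONS AND B. MERCIER, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[7] P. MAHEY, S. OUALIBOUCH, AND PHAM DINH TAO, *Proximal decomposition on the graph of a maximal monotone operator*, SIAM J. Optim., 5 (1995), pp. 454–466.

[8] M. MARQUES ALVES AND S. COSTA LIMA, *On the convergence rate of the scaled proximal decomposition on the graph of a maximal monotone operator (SPDG) algorithm*, arXiv:1711.09959, 2017.

[9] G. J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

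[10] W. M. MOURSI AND L. VANDENBERGHE, *Douglas–Rachford splitting for a Lipschitz continuous and a strongly monotone operator*, arXiv:1805.09396, 2018.

[11] J. E. SPINGARN, *Partial inverse of a monotone operator*, Appl. Math. Optim., 10 (1983), pp. 247–265.

[12] J. E. SPINGARN, *Applications of the method of partial inverses to convex programming: Decomposition*, Math. Programming, 32 (1985), pp. 199–223.
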